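\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
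\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sout}{\Sigma_{\mathsf{out}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\allowdisplaybreaks

\title{A contour integral-based eigensolver that converges globally\\ at the rate of linear FEAST for nonlinear eigenvalue problems\\ of Herglotz type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Hermitian matrix, FEAST converges from almost every initial subspace, at a rate that can be read off from its rational filter. The known theory of its nonlinear extension NLFEAST is local, needs sufficiently many quadrature nodes, and gives a rate that may depend on condition numbers. We show that the linear theory carries over to Hermitian problems defined by a matrix Herglotz function, on any compact interval that is free of singularities and whose endpoints are not eigenvalues. We combine the NLFEAST filter with a harmonic Rayleigh--Ritz procedure, which needs additional positive definite solves, and use a fixed shift until enough Ritz values exist. The subspace dimension is the number of wanted eigenvalues. Whenever the filter separates these eigenvalues from the rest of the spectrum, the method converges from almost every initial subspace with the convergence factors of linear FEAST. This includes multiple eigenvalues and trapezoidal filters of every even degree. For the lowest eigenvalues, with no singularity to their left, the standard Rayleigh--Ritz procedure suffices. For interior eigenvalues it can diverge, and we give a condition on the spectrum and the filter under which it converges after a fixed-shift start. Analytic Hermitian problems satisfying the usual condition for a Rayleigh functional can be brought to Herglotz form by a problem-dependent scaling and change of variable. For a class of block diagonal monotone problems, we prove that the Herglotz property is also necessary for the rate of FEAST.
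\end{abstract}

\noindent\textbf{Keywords:} Nonlinear eigenvalue problems, contour integral, global convergence, NLFEAST, Herglotz function

\noindent\textbf{AMS subject classifications (2020):} 65H17, 65F15, 47A56

\section{Introduction}
\label{sec:intro}

We consider the computation of all solutions of a nonlinear eigenvalue problem (NEP) \cite{GT2017}
\begin{equation*}
T(\lambda)u=0,\qquad u\in\C^n\setminus\{0\},\qquad \lambda\in(a,b),
\end{equation*}
where the $n\times n$ matrix $T(\xi)$ depends holomorphically on $\xi$ and is Hermitian for $\xi\in[a,b]$. Our main interest is in \emph{Herglotz functions}, whose imaginary part is positive definite in the upper half-plane. A typical example is
\begin{equation}
\label{eq:rational}
T(\xi)=\xi A_1-A_0+\sum_{l}\frac{C_l}{\sigma_l-\xi},
\qquad A_0=A_0^{\Ht},\quad A_1\succ0,\quad C_l\succeq0,\quad\sigma_l\in\R.
\end{equation}
Such functions appear whenever unknowns are eliminated from a definite Hermitian pencil. They describe, for instance, structures with elastically attached masses \cite{BHM2013} and lossless dispersive photonic crystals \cite{ELT2015}.

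Contour integral-based eigensolvers obtain all eigenvalues in a region from factorizations of $T(\cdot)$ at a set of quadrature nodes. The accuracy of the methods in \cite{AST2009,Beyn2012} is tied to the number of nodes. In contrast, FEAST \cite{Polizzi2009} reaches any accuracy with a fixed set of nodes. For $T(\xi)=\xi I-A$ with Hermitian $A$, it is subspace iteration with $\varphi(A)$, where the rational function $\varphi$ approximates the indicator function of $(a,b)$. This observation settles its convergence \cite{TP2014}. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues in $(a,b)$, let $\Sout$ be the rest of the spectrum, and set
\begin{equation}
\label{eq:gamma}
\gamma_i:=\frac{\max_{t\in\Sout}\abs{\varphi(t)}}{\abs{\varphi(\lambda_i)}},\qquad
\gamma:=\max_{1\le i\le m}\gamma_i .
\end{equation}
If $\gamma<1$, then FEAST converges from almost every $m$-dimensional subspace. After $k$ steps, the errors in the $i$th eigenvector and eigenvalue are $\order(\gamma_i^k)$ and $\order(\gamma_i^{2k})$.

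The nonlinear extension NLFEAST \cite{GMP2018} is built on residual inverse iteration \cite{Neumaier1985}. Its filter depends on the current Ritz values, so the argument above does not apply, and its analysis was posed as an open problem in \cite{BP2020}. Kressner, Liu, Roman, Shao, and Shao \cite{KLRSS2026} recently proved local linear convergence for general holomorphic $T(\cdot)$. They assume simple eigenvalues, linearly independent eigenvectors, an accurate extraction, and sufficiently many nodes. They also point out that their convergence factor, unlike \eqref{eq:gamma}, may depend on eigenvalue and eigenvector condition numbers. The assumption on the extraction is a real restriction; see \cite{Shao2026,JL2026}. Among related results, local convergence factors of residual inverse iteration are derived in \cite{JM2011,EK2014}. For Hermitian NEPs with a min-max principle, global convergence of a conjugate gradient method for extreme eigenvalues is studied in \cite{SX2016}. The analysis for interior eigenvalues in \cite{SVX2015} is local and again assumes an accurate extraction.

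We ask for which NEPs the full theory of linear FEAST can be recovered. Our main result, Theorem~\ref{thm:main}, recovers it for Herglotz functions without singularities in $[a,b]$, provided that $a$ and $b$ are not eigenvalues. We keep the filtering step of NLFEAST and pair it with a harmonic extraction that preserves symmetry. As long as the $m$-dimensional search space has fewer than $m$ Ritz values in $(a,b)$, we use the shift $b$ instead. If $\gamma<1$, this initial phase ends for every initial subspace outside an algebraic hypersurface. From then on, the Ritz values satisfy $\lambda_i\le\rho_i^{(k)}<b$, and
\begin{equation}
\label{eq:Psi}
\Psi^{(k)}:=\prod_{i=1}^m\frac{(\rho_i^{(k)}-a)(b-\lambda_i)}{(\lambda_i-a)(b-\rho_i^{(k)})}-1
\qquad\text{obeys}\qquad \Psi^{(k+1)}\le\gamma^2\,\Psi^{(k)} .
\end{equation}
This inequality contains no condition number and no unspecified constant. The individual factors $\gamma_i$ are recovered as well. To our knowledge, this is the first global convergence result for an iteration of NLFEAST type. Unlike \cite{KLRSS2026}, it does not cover non-Hermitian problems.

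The proof compares one step of the method with one step of subspace iteration for a self-adjoint linearization. The two iterations produce different subspaces. However, neither passing to the linearization nor returning from it makes any Ritz value worse. It then suffices to find a monotone function of the Ritz values that subspace iteration contracts, and \eqref{eq:Psi} is such a function.

Section~\ref{sec:prelim} expresses the NLFEAST filter through the linearization. In Section~\ref{sec:conv}, we state the algorithm, show in what sense the Herglotz property is necessary (Theorem~\ref{thm:necessary}), and prove the main result. We then treat the standard Rayleigh--Ritz procedure (Corollary~\ref{cor:lowest}, Theorem~\ref{thm:standard}, and Corollary~\ref{cor:fixed}) and general problems with a Rayleigh functional (Proposition~\ref{prop:rayleigh}). Section~\ref{sec:examples} contains examples, worked out in closed form, on the sharpness of these results.

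\paragraph{Notation.}
We write $(\cdot)^{\Ht}$ for the adjoint of a matrix or an operator, $\re A=(A+A^{\Ht})/2$, and $\im A=(A-A^{\Ht})/(2\mi)$. The symbols $\succ$ and $\succeq$ refer to the Loewner order, and $\norm{\cdot}_{\mathsf F}$ is the Frobenius norm. Divided differences are $T[s,t]=(T(s)-T(t))/(s-t)$ and $T[t,t]=T'(t)$. The set $\Rbar=\R\cup\{\infty\}$ is viewed as a circle in the Riemann sphere. A maximum over the empty set is zero. All computations are assumed to be exact.

\section{Herglotz functions and the NLFEAST filter}
\label{sec:prelim}

Unless stated otherwise, we work under the following assumption.

\begin{assumption}
\label{asp:T}
The function $T(\cdot)$ is holomorphic on an open set containing $(\C\setminus\R)\cup[a,b]$. It satisfies $T(\bar\xi)=T(\xi)^{\Ht}$, and $\im T(\xi)\succ0$ for $\im\xi>0$. The matrices $T(a)$ and $T(b)$ are invertible.
\end{assumption}

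In particular, $T(\xi)$ is invertible for nonreal $\xi$. The \emph{spectrum} $\Sigma$ is the set of points of $\Rbar$ to which $T(\cdot)^{-1}$, as a function on $\C\setminus\R$, has no holomorphic continuation. It may contain branch cuts. Its part in $[a,b]$ consists of the eigenvalues $\lambda_1\le\dots\le\lambda_m$, where $\lambda$ is repeated $\dim\ker T(\lambda)$ times. The remainder $\Sout:=\Sigma\setminus[a,b]$ is compact in $\Rbar$. In all convergence statements, $m\ge1$.

A \emph{filter function} is a real rational function $\varphi$ that is finite at $\infty$ and has only simple, nonreal poles. It determines nodes $\xi_j$, weights $\omega_j$, and the NLFEAST filter $F(\cdot)$ of \cite{GMP2018} through
\begin{equation}
\label{eq:filter}
r(t):=\frac{\varphi(t)}{t-a}=\sum_{j=1}^N\frac{\omega_j}{\xi_j-t},\qquad
F(\rho):=\sum_{j=1}^N\frac{\omega_j}{\xi_j-\rho}\bigl(I-T(\xi_j)^{-1}T(\rho)\bigr).
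\end{equation}
The nodes are the poles of $\varphi$, together with $a$ if $\varphi(a)\ne0$. We define $\gamma_i$ and $\gamma$ by \eqref{eq:gamma}, and $\varphi(\lambda_i)\neq0$ is understood whenever these numbers appear. For example, the trapezoidal rule with $2p$ nonreal nodes on the circle with diameter $[a,b]$ gives
\begin{equation}
\label{eq:trap}
\varphi(t)=\Bigl(1+\Bigl(\frac{2t-a-b}{b-a}\Bigr)^{2p}\Bigr)^{-1}.
\end{equation}
This function exceeds $1/2$ on $(a,b)$ and lies in $[0,1/2)$ outside $[a,b]$. Hence $\gamma<1$ for every $p\ge1$ and every $T(\cdot)$ satisfying Assumption~\ref{asp:T}.

We need the following form of a classical representation theorem; see \cite{GT2000}.

\begin{theorem}[Nevanlinna]
\label{thm:Nev}
Let the matrix-valued function $h$ be holomorphic on $\C\setminus\R$ and at $\infty$, with $h(\bar w)=h(w)^{\Ht}$, and $\im h(w)\succeq0$ for $\im w>0$. Then
\[
h(w)=h(\infty)+\int_{\R}\frac{\md\nu(s)}{s-w}
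\]
for a unique finite, positive semidefinite matrix-valued measure $\nu$. Its support is the compact set of real points to which $h$ has no holomorphic continuation.
\end{theorem}

Set
\[
\theta(\xi):=\frac1{\xi-a},\qquad \beta_0:=\theta(b),\qquad \beta_i:=\theta(\lambda_i)\quad(1\le i\le m).
\]
Then $\beta_1\ge\dots\ge\beta_m>\beta_0$, while $\theta<\beta_0$ on $\Sout$. Apply Theorem~\ref{thm:Nev} to $h(w)=-T(a+1/w)$. Let $C$ be multiplication by $s$ in the Hilbert space $\cH=L^2(\nu)$, and let $\Gamma\colon\C^n\to\cH$ map a vector to the corresponding constant function. We obtain
\begin{equation}
\label{eq:real}
T(\xi)=T(a)+\Gamma^{\Ht}\bigl(\theta(\xi)-C\bigr)^{-1}\Gamma,\qquad C=C^{\Ht},\qquad\max\spec(C)<\beta_0 .
\end{equation}
The operator $C$ is bounded, and $\Gamma$ is injective because $\im T(\xi)$ is definite. Since polynomials are dense in $\cH$, the range of $\Gamma$ is cyclic for $C$. For $\xi$ nonreal or in $(a,b]$, define
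\[
V:=-\Gamma T(a)^{-1},\qquad B:=C+\Gamma V^{\Ht}=C-\Gamma T(a)^{-1}\Gamma^{\Ht},\qquad L(\xi):=\bigl(\theta(\xi)-C\bigr)^{-1}\Gamma .
\]
The self-adjoint operator $B$ is a shifted and inverted linearization of $T(\cdot)$. It is used only in proofs. Linearizations of this kind are standard in operator theory \cite{LMM2006,ELT2015}. We call $L(\rho)x$ the \emph{lift} of the pair $(\rho,x)$. It has the form of an eigenvector of $B$; vectors with an analogous structure are used to restart the infinite Arnoldi method in \cite{JMM2014}.

\begin{lemma}
\label{lem:lin}
Under Assumption~\ref{asp:T}, the following statements hold.
\begin{enumerate}
\item[(a)] For $\xi$ nonreal or in $(a,b]$, and for $s,t\in(a,b]$,
\begin{gather}
\bigl(B-\theta(\xi)\bigr)L(\xi)=VT(\xi),\qquad V^{\Ht}L(\xi)=I-T(a)^{-1}T(\xi),\label{eq:BL}\\
L(s)^{\Ht}L(t)=(s-a)(t-a)\,T[s,t].\label{eq:gram}
\end{gather}
Moreover, $T'(a)=\Gamma^{\Ht}\Gamma$, and $T'(t)\succ0$ on $[a,b]$.
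\item[(b)] We have $\spec(B)\subset\theta(\Sigma)$. For $t\in(a,b]$, the map $L(t)$ is a bijection from $\ker T(t)$ onto $\ker(B-\theta(t))$, with inverse $V^{\Ht}$.
\item[(c)] With $f(s):=\varphi(a+1/s)$, it holds for $\rho\in(a,b]$ that
\begin{equation}
\label{eq:FB}
F(\rho)=\theta(\rho)\,V^{\Ht}f(B)L(\rho).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:real}, $V^{\Ht}L(\xi)=-T(a)^{-1}(T(\xi)-T(a))$. Therefore $(B-\theta(\xi))L(\xi)=-\Gamma+\Gamma V^{\Ht}L(\xi)=VT(\xi)$. The resolvent identity gives \eqref{eq:gram}. Expanding \eqref{eq:real} at $a$ gives $T'(a)=\Gamma^{\Ht}\Gamma$. Definiteness follows because $\Gamma$ and $L(t)$ are injective.

(b) For nonreal $\xi$, eliminating $L(\xi)$ from \eqref{eq:BL} yields
\begin{equation}
\label{eq:inv}
T(\xi)^{-1}=T(a)^{-1}+V^{\Ht}\bigl(B-\theta(\xi)\bigr)^{-1}V .
\end{equation}
Let $\Pi$ be the spectral projector of $B$ for $\R\setminus\theta(\Sigma)$. Theorem~\ref{thm:Nev}, applied to \eqref{eq:inv} as a function of $w=\theta(\xi)$, shows that $V^{\Ht}\Pi V=0$. Thus $\ker\Pi$ is a closed $B$-invariant subspace containing $\range(V)=\range(\Gamma)$. It is then also invariant under $C=B-\Gamma V^{\Ht}$, and cyclicity gives $\Pi=0$.

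If $T(t)u=0$, then \eqref{eq:BL} gives $L(t)u\in\ker(B-\theta(t))$ and $V^{\Ht}L(t)u=u$. Conversely, $B\bm u=\theta(t)\bm u$ means $(\theta(t)-C)\bm u=\Gamma u$ with $u=V^{\Ht}\bm u$. Hence $\bm u=L(t)u$ and $VT(t)u=0$. As $V$ is injective, $T(t)u=0$.

(c) Both sides are linear in the weights, so it suffices to treat one node $\xi$ with weight one. If $\xi=a$, then $f=-1$ and \eqref{eq:FB} is the second identity in \eqref{eq:BL}. Otherwise, $f(s)=w/(s-w)$ with $w=\theta(\xi)$. From \eqref{eq:inv} and \eqref{eq:BL},
\[
I-T(\xi)^{-1}T(\rho)=V^{\Ht}L(\rho)-V^{\Ht}(B-w)^{-1}\bigl(B-\theta(\rho)\bigr)L(\rho)
=\bigl(\theta(\rho)-w\bigr)V^{\Ht}(B-w)^{-1}L(\rho).
\]
It remains to note that $\theta(\rho)-w=(\xi-\rho)\,\theta(\rho)\,w$.
\end{proof}

Since $T(\cdot)$ is strictly increasing on $[a,b]$, the number $m$ can be computed as the number of positive eigenvalues of $T(b)$ minus that of $T(a)$.

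\section{Convergence at the rate of linear FEAST}
\label{sec:conv}

By \eqref{eq:FB}, a filtering step lifts the current pairs to $\cH$, applies $f(B)$, and returns to $\C^n$ through $V^{\Ht}$. The next lift does not undo this last map, which is why NLFEAST is not a subspace iteration. We now choose the extraction so that this discrepancy does no harm.

\subsection{NLFEAST with harmonic extraction}
\label{sec:algo}

The extraction depends on a fixed matrix $Z\in\C^{n\times\ell}$, where $0\le\ell\le n$.

\begin{assumption}
\label{asp:Z}
The matrix $Z^{\Ht}T(a)Z$ is invertible and has as many positive eigenvalues as $T(a)$.
\end{assumption}

This places no restriction on the NEP, because $Z=I$ always qualifies. For $t\in(a,b]$, let $W(t):=T(t)-T(a)\succ0$ and
\[
P(t):=I-Z\bigl(Z^{\Ht}W(t)Z\bigr)^{-1}Z^{\Ht}T(t),\qquad T_Z(t):=T(t)P(t).
\]
The matrix $T_Z(t)$ is Hermitian. A \emph{Ritz pair} of a subspace $\cX\subset\C^n$ is a pair $(\rho,y)$ with $\rho\in(a,b]$, $0\ne y\in\cX$, and $T_Z(\rho)y\perp\cX$. Ritz values are ordered increasingly and repeated according to the dimension of the space of their Ritz vectors, for which we always choose a basis. We call $\cX$ \emph{admissible} if $\dim\cX=m$ and $T_Z(b)$ is positive definite on $\cX$. The resulting method is Algorithm~\ref{algo:main}.

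\begin{algorithm}[htbp]
\caption{NLFEAST with harmonic extraction}
\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE $T(\cdot)$, $[a,b]$, a filter function $\varphi$, a matrix $Z$, and an $m$-dimensional subspace $\cX^{(0)}$.
\ENSURE Approximate eigenpairs $(\rho_i^{(k)},x_i^{(k)})$, $1\le i\le m$.
\FOR{$k=0,1,\dotsc$}
\IF{$\cX^{(k)}$ is admissible}
\STATE Compute the Ritz pairs $(\rho_i^{(k)},y_i)$, $1\le i\le m$, of $\cX^{(k)}$.
\ELSE
\STATE Set $\rho_i^{(k)}=b$, and let $y_1,\dotsc,y_m$ span $\cX^{(k)}$. \COMMENT{Fixed shift}
\ENDIF
\STATE Set $x_i^{(k)}=P(\rho_i^{(k)})y_i$ for $1\le i\le m$.
\STATE Set $\cX^{(k+1)}=\Span\{F(\rho_i^{(k)})x_i^{(k)}\colon 1\le i\le m\}$, with $F(\cdot)$ from \eqref{eq:filter}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Three choices of $Z$ are of interest.
\begin{itemize}
\item If $T(a)\prec0$, then $Z$ may be empty. In this case $P=I$ and $T_Z=T$. On admissible subspaces, Algorithm~\ref{algo:main} is then NLFEAST with the standard Rayleigh--Ritz procedure, as stated in \cite[Algo.~2]{KLRSS2026}.
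\item If $T(a)$ has few positive eigenvalues, then $Z$ may be a basis of a maximal subspace on which $T(a)$ is positive definite. Only small matrices are inverted in $P(t)$.
\item For $Z=I$, we have
\begin{equation}
\label{eq:TI}
T_I(t)=T(t)-T(t)W(t)^{-1}T(t)=-T(a)-T(a)W(t)^{-1}T(a).
\end{equation}
For $T(\xi)=\xi I-A$, this gives the harmonic Ritz (or Lehmann) values with target $a$; see \cite{Beattie1998}. It differs from the usual nonlinear harmonic projection, which compresses $T(a)^{\Ht}T(t)$ and is not Hermitian \cite{SVX2015}.
\end{itemize}

Let $K:=Z(Z^{\Ht}T(a)Z)^{-1}Z^{\Ht}$ and $M:=K-T(a)^{-1}$. The next lemma shows that the algorithm is well defined. Of the properties of $T(\cdot)$, its proof uses only that $T(t)$ is Hermitian with $T'(t)\succ0$ on $[a,b]$, and that $T(a)$ and $T(b)$ are invertible.

\begin{lemma}
\label{lem:count}
Under Assumption~\ref{asp:Z}, we have $M\succeq0$, and for $s,t\in(a,b]$,
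\begin{equation}
\label{eq:P}
P(t)=I+KT_Z(t)=\bigl(I-KT(t)\bigr)^{-1},\qquad P(s)^{\Ht}T[s,t]P(t)=T_Z[s,t].
\end{equation}
If $X$ is a basis of $\cX$, then the number of Ritz values in $(a,t]$ equals the number of nonnegative eigenvalues of $X^{\Ht}T_Z(t)X$. In particular, an admissible subspace has exactly $m$ Ritz values, all in $(a,b)$. The matrix $T_Z(b)$ is invertible and has exactly $m$ positive eigenvalues.
\end{lemma}

\begin{proof}
The space $\C^n$ is the direct sum of $\range(Z)$ and its $T(a)$-orthogonal complement. By Sylvester's law of inertia, $T(a)$ is negative definite on the latter. The matrix $-T(a)MT(a)=T(a)-T(a)KT(a)$ vanishes on the first summand and agrees with $T(a)$ on the second. Hence $M\succeq0$.

From $Z^{\Ht}T_Z(t)=-(Z^{\Ht}T(a)Z)(Z^{\Ht}W(t)Z)^{-1}Z^{\Ht}T(t)$ we get $KT_Z(t)=P(t)-I$, that is, $(I-KT(t))P(t)=I$. Consequently,
\[
P(s)^{\Ht}\bigl(T(s)-T(t)\bigr)P(t)=T_Z(s)\bigl(I+KT_Z(t)\bigr)-\bigl(I+T_Z(s)K\bigr)T_Z(t)=T_Z(s)-T_Z(t).
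\]
This proves \eqref{eq:P}, and shows that $T_Z'(t)\succ0$. For $t>a$ close to $a$,
\[
T_Z(t)^{-1}=T(t)^{-1}-K=T(t)^{-1}-T(a)^{-1}-M\prec0,
\]
because $T(\cdot)^{-1}$ has a negative definite derivative at $a$. Thus the ordered eigenvalues of $X^{\Ht}T_Z(t)X$ are negative near $a$ and increase strictly with $t$, which gives the count. For the last claim, take $X=I$ and note that $\dim\ker T_Z(t)=\dim\ker T(t)$.
\end{proof}

\begin{remark}
\label{rem:cost}
For $Z=I$, the extraction involves linear systems with the positive definite matrices $W(t)$. These can all be preconditioned by $W(b)$. If $T(\cdot)$ is holomorphic on $(a',b')\supset[a,b]$, then $\spec(C)\subset[\theta(a'),\theta(b')]$. By \eqref{eq:real}, the ratio of the extreme eigenvalues of $W(b)^{-1}W(t)$ is therefore at most
\[
\frac{\beta_0-\theta(a')}{\beta_0-\theta(b')}=\frac{(b-a')(b'-a)}{(a-a')(b'-b)} .
\]
Corollary~\ref{cor:fixed} below gives a variant that solves linear systems of order $n$ with fixed matrices only, at the price of a stronger condition on the filter.
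\end{remark}

\subsection{A necessary condition for the rate of FEAST}
\label{sec:nece}

Algorithm~\ref{algo:main} makes sense whenever $T'(t)\succ0$ on $[a,b]$ and $T(\cdot)$ is invertible at $a$, $b$, and the nodes. One might hope that this is enough for the rate \eqref{eq:gamma}. The simplest block diagonal problems show that it is not.

Let $\Omega\supset[a,b]$ be open, convex, and symmetric about $\R$. Let $T_0(\cdot)$ be holomorphic and invertible on $\Omega$, with $T_0(\bar\xi)=T_0(\xi)^{\Ht}$, and $T_0'(t)\succ0$ on $[a,b]$. Fix $\lambda\in(a,b)$ and consider
\[
T(\xi)=\diag\bigl(\xi-\lambda,\;T_0(\xi)\bigr),\qquad m=1,\qquad Z=I .
\]
We parametrize subspaces near the eigenspace as $\Span\{(1,z)\}$. If $\varphi(\lambda)\ne0$, one step of Algorithm~\ref{algo:main} takes the form $z\mapsto D_\varphi z+o(\norm z)$, as the proof below shows. The spectral radius of $D_\varphi$ is the local convergence factor. Write $\norm{\varphi}_\infty$ for the maximum of $\abs\varphi$ on $\Rbar\setminus(a,b)$. For a Hermitian matrix whose only eigenvalue in $[a,b]$ is $\lambda$, the convergence factor of FEAST is at most $\norm\varphi_\infty/\abs{\varphi(\lambda)}$.

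\begin{theorem}
\label{thm:necessary}
In this setting, suppose that the spectral radius of $D_\varphi$ is at most $\norm\varphi_\infty/\abs{\varphi(\lambda)}$ for every filter function $\varphi$ with poles in $\Omega$ and $\norm\varphi_\infty<\abs{\varphi(\lambda)}$. Then $T(\cdot)$ has a holomorphic continuation that satisfies Assumption~\ref{asp:T}.
\end{theorem}

\begin{proof}
Let $G=T_0^{-1}$ and $\Phi(\varphi):=\sum_j\omega_jG[\lambda,\xi_j]$. The map $\Phi$ is real linear and has Hermitian values. Since $G'\prec0$ on $[a,b]$, we have $\Phi(1)=-G[\lambda,a]\succ0$.

The first diagonal entry of $T_I(t)$ is $(\lambda-a)(t-\lambda)/(t-a)$. For small $z$, the subspace is therefore admissible, with Ritz value $\lambda+\order(\norm z^2)$. The matrix $F(\lambda)P(\lambda)$ is block diagonal with first entry $r(\lambda)$. Its second block is
\[
-\Phi(\varphi)\bigl(G(\lambda)-G(a)\bigr)^{-1}=\frac{\Phi(\varphi)\Phi(1)^{-1}}{\lambda-a},
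\]
by \eqref{eq:filter} and \eqref{eq:P}. Hence $D_\varphi=\Phi(\varphi)\Phi(1)^{-1}/\varphi(\lambda)$, and the hypothesis says that
\begin{equation}
\label{eq:Phi}
-\norm\varphi_\infty\Phi(1)\preceq\Phi(\varphi)\preceq\norm\varphi_\infty\Phi(1)
\end{equation}
whenever $\norm\varphi_\infty<\abs{\varphi(\lambda)}$.

This restriction can be dropped. Given any $\varphi$ with poles in $\Omega$, fix $\alpha>\norm\varphi_\infty+\abs{\varphi(\lambda)}$ and let $\chi(t)=\alpha\delta^2/((t-\lambda)^2+\delta^2)$. For small $\delta>0$, \eqref{eq:Phi} applies to both $\chi$ and $\varphi+\chi$. It follows that $\pm\Phi(\varphi)\preceq(\norm\varphi_\infty+2\norm\chi_\infty)\Phi(1)$, and $\norm\chi_\infty\to0$ as $\delta\to0$.

Fix $v\ne0$. By \eqref{eq:Phi}, the norm of the functional $\varphi\mapsto v^{\Ht}\Phi(\varphi)v$ equals its value at $1$. By the Hahn--Banach and Riesz theorems, it is given by integration against a finite positive measure $\mu_v$ on $\Rbar\setminus(a,b)$. For nonreal $\xi\in\Omega$, apply this to the real and imaginary parts of $t\mapsto(t-a)/(\xi-t)$. We obtain
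\[
v^{\Ht}G(\xi)v=v^{\Ht}G(\lambda)v+\int\frac{(\xi-\lambda)(t-a)}{\xi-t}\md\mu_v(t).
\]
The right-hand side is holomorphic on $\C\setminus\R$, so polarization continues $G$ to this set. The integrand has imaginary part $-(t-a)(t-\lambda)\im\xi/\abs{\xi-t}^2$, which is nonpositive for $\im\xi>0$. As $v^{\Ht}Gv$ is not constant, the open mapping theorem gives $\im v^{\Ht}G(\xi)v<0$ there. Thus $G(\xi)$ is invertible, and $\im G(\xi)^{-1}\succ0$ for $\im\xi>0$.
\end{proof}

The statement and the positivity argument are in the spirit of Loewner's theorem on matrix monotone functions \cite{Loewner1934}. For example, $T_0(\xi)=-e^{-\xi}$ is entire, increasing on $\R$, and free of zeros. It is not a Herglotz function, so the bound fails for some filter function.

\subsection{A sufficient condition for global convergence}
\label{sec:suff}

We now show that Assumption~\ref{asp:T} is sufficient. We first study subspace iteration with $f(B)$ and then the passage between $\C^n$ and $\cH$.

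\subsubsection{A contraction for subspace iteration}

By Lemma~\ref{lem:lin}(b), there is an orthogonal splitting $\cH=\cH_+\oplus\cH_-$ with $B=B_+\oplus B_-$, where $\dim\cH_+=m$, the eigenvalues of $B_+$ are $\beta_1,\dotsc,\beta_m$, and $\spec(B_-)\subset\theta(\Sout)$. The operators
\[
\Delta_+:=B_+-\beta_0,\qquad\Delta_-:=\beta_0-B_-
\]
are positive definite and have bounded inverses.

For an $m$-dimensional subspace $\cY\subset\cH$, let $\eta_1(\cY)\ge\dots\ge\eta_m(\cY)$ be the eigenvalues of the compression of $B$ to $\cY$. The min-max principle gives $\eta_i(\cY)\le\beta_i$. We call $\cY$ \emph{positive} if $\eta_m(\cY)>\beta_0$, and then define
\[
\psi(\cY):=\prod_{i=1}^m\frac{\beta_i-\beta_0}{\eta_i(\cY)-\beta_0}-1\ge0 .
\]
A positive subspace meets $\cH_-$ trivially. It is therefore the graph $\cG(E)=\{\bm u+E\bm u\colon\bm u\in\cH_+\}$ of a linear map $E\colon\cH_+\to\cH_-$. Conversely,
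\begin{equation}
\label{eq:R}
\cG(E)\text{ is positive}\iff\norm R<1,\qquad\text{where }R:=\Delta_-^{1/2}E\Delta_+^{-1/2}.
\end{equation}
The filter acts on graphs by
\begin{equation}
\label{eq:Ehat}
f(B)\cG(E)=\cG(\widehat E),\qquad\widehat E=f(B_-)Ef(B_+)^{-1},\qquad\norm{f(B_-)}\,\norm{f(B_+)^{-1}}\le\gamma .
\end{equation}
We write $E_i$ for the restriction of $E$ to $\ker(B-\beta_i)$, so that $\norm{\widehat E_i}\le\gamma_i\norm{E_i}$.

For $m=1$, part (a) of the next lemma is the classical one-step estimate for the power method; see \cite{Knyazev1987}. For $m>1$, the function $\abs f$ need not be monotone on $\spec(B_+)$, and individual values $\eta_i$ may get worse. The product in $\psi$ avoids this difficulty.

\begin{lemma}
\label{lem:contract}
Let $\gamma<1$, and let $\cY=\cG(E)$ be positive.
\begin{enumerate}
\item[(a)] The subspace $f(B)\cY$ is positive, $\psi(f(B)\cY)\le\gamma^2\psi(\cY)$, and $\norm E_{\mathsf F}^2\le\psi(\cY)$.
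\item[(b)] There are $\psi_0,c_0>0$, independent of $\cY$, such that $\psi(\cY)\le\psi_0$ implies, for every $i$,
\[
\beta_i-\eta_i(f(B)\cY)\le\gamma_i^2\bigl(1+c_0\psi(\cY)\bigr)\bigl(\beta_i-\eta_i(\cY)\bigr),\qquad
\norm{E_i}^2\le c_0\max_{l\colon\beta_l=\beta_i}\bigl(\beta_l-\eta_l(\cY)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The numbers $\eta_i(\cY)-\beta_0$ are the eigenvalues of the pencil $(\Delta_+-E^{\Ht}\Delta_-E,\;I+E^{\Ht}E)$. Taking determinants gives $\psi(\cY)=g(1)$, where
\[
g(\tau):=\prod_{i=1}^m\frac{1+\tau\,\sigma_i(E)^2}{1-\tau\,\sigma_i(R)^2}-1
\]
and $\sigma_i(\cdot)$ denotes the $i$th singular value. By \eqref{eq:Ehat}, the filter replaces $R$ by $f(B_-)Rf(B_+)^{-1}$. Hence every singular value of $E$ and of $R$ is multiplied by at most $\gamma$. It follows that $f(B)\cY$ is positive and $\psi(f(B)\cY)\le g(\gamma^2)$. On $[0,1]$, the function $g$ is a power series with nonnegative coefficients and $g(0)=0$. Therefore $g(\gamma^2)\le\gamma^2g(1)$ and $\norm E_{\mathsf F}^2\le g'(0)\le g(1)$.

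(b) Fix $i$, write $\psi=\psi(\cY)$, and let $Q=(\beta_i-B_-)^{1/2}E$. By (a), both $\norm E^2$ and $\norm Q^2$ are $\order(\psi)$. Split $\cH_+$ into $\ker(B-\beta_i)$ and its orthogonal complement. Accordingly, $Q=[Q_1,Q_2]$ and $B_+-\beta_i=\diag(0,D)$ with $D$ invertible. The numbers $\eta_l(\cY)-\beta_i$ are the eigenvalues of
\[
(I+E^{\Ht}E)^{-1/2}
\begin{bmatrix}-Q_1^{\Ht}Q_1&-Q_1^{\Ht}Q_2\\-Q_2^{\Ht}Q_1&D-Q_2^{\Ht}Q_2\end{bmatrix}
(I+E^{\Ht}E)^{-1/2}.
\]
For small $\psi$, block elimination shows that this matrix is congruent, through a matrix $I+\order(\psi)$, to
\[
\diag\Bigl(-Q_1^{\Ht}\bigl(I+Q_2(D-Q_2^{\Ht}Q_2)^{-1}Q_2^{\Ht}\bigr)Q_1,\;D-Q_2^{\Ht}Q_2\Bigr).
\]
By Ostrowski's theorem \cite[Thm.~4.5.9]{HJ2013}, such a congruence multiplies each ordered eigenvalue by $1+\order(\psi)$. The first block lies between two multiples $-(1+\order(\psi))Q_1^{\Ht}Q_1$, and the second block is $D+\order(\psi)$. Consequently, the numbers $\beta_l-\eta_l(\cY)$ with $\beta_l=\beta_i$ are, in increasing order and up to factors $1+\order(\psi)$, the squared singular values of $Q_1$. This gives the bound on $E_i=(\beta_i-B_-)^{-1/2}Q_1$.

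By (a), the same description applies to $f(B)\cY$, with $Q_1$ replaced by $f(B_-)Q_1/f(\beta_i)$. The singular values of this operator are at most $\gamma_i$ times those of $Q_1$, which gives the other bound.
\end{proof}

\subsubsection{Lifting and returning}

Let $J(t):=L(t)P(t)$, which is injective. Combining \eqref{eq:BL}, \eqref{eq:gram}, and \eqref{eq:P} gives
\begin{equation}
\label{eq:J}
\begin{gathered}
\bigl(B-\theta(t)\bigr)J(t)=VT_Z(t),\qquad V^{\Ht}J(t)=I+MT_Z(t),\\
J(s)^{\Ht}J(t)=(s-a)(t-a)\,T_Z[s,t].
\end{gathered}
\end{equation}
The next two lemmas show that Ritz values do not get worse in either direction.

\begin{lemma}
\label{lem:lift}
Under Assumption~\ref{asp:Z}, let $\cX$ be admissible with Ritz pairs $(\rho_i,y_i)$. Then $\cY=\Span\{J(\rho_i)y_i\colon1\le i\le m\}$ has dimension $m$, and $\eta_i(\cY)\ge\theta(\rho_i)$ for all $i$. In particular, $\cY$ is positive.
\end{lemma}

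\begin{proof}
Put $\bm y_i=J(\rho_i)y_i$ and $s_i=T_Z(\rho_i)y_i$, so that $y_l^{\Ht}s_i=0$ for all $i,l$. If $\rho_i\ne\rho_l$, then $y_i^{\Ht}T_Z[\rho_i,\rho_l]y_l=0$, and hence $\bm y_i\perp\bm y_l$ by \eqref{eq:J}. After a change of basis among the Ritz vectors of each Ritz value, we may assume that $\bm y_1,\dotsc,\bm y_m$ are orthonormal. Again by \eqref{eq:J},
\[
\bm y_i^{\Ht}\bigl(B-\theta(\rho_l)\bigr)\bm y_l=(V^{\Ht}\bm y_i)^{\Ht}s_l=(y_i+Ms_i)^{\Ht}s_l=s_i^{\Ht}Ms_l .
\]
Thus the compression of $B$ to $\cY$ is $\diag(\theta(\rho_1),\dotsc,\theta(\rho_m))+S^{\Ht}MS$ with $S=[s_1,\dotsc,s_m]$. The claim follows from $M\succeq0$.
\end{proof}

Let $\angle_a$ denote angles in the inner product defined by $T'(a)$. Let $d$ be the distance from $a$ to the nearest singularity of $T(\cdot)$ or $T(\cdot)^{-1}$.

\begin{lemma}
\label{lem:return}
\begin{enumerate}
\item[(a)] For every $Z$ of full column rank, possibly empty, and every $t\in(a,b]$,
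\begin{equation}
\label{eq:key}
VT_Z(t)V^{\Ht}\succeq B-\theta(t).
\end{equation}
\item[(b)] Under Assumption~\ref{asp:Z}, if $\cY$ is positive, then $V^{\Ht}\cY$ is admissible and its Ritz values satisfy $\theta(\rho_i)\ge\eta_i(\cY)$.
\item[(c)] For every $E\colon\cH_+\to\cH_-$ and every eigenvector $u$ belonging to $\lambda_i$,
\[
\sin\angle_a\bigl(u,V^{\Ht}\cG(E)\bigr)\le\frac{2\,\norm{E_i}}{d\,(\beta_i-\beta_0)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $A\succ0$ has a bounded inverse and $Y$ has finitely many independent columns, then $Y(Y^{\Ht}AY)^{-1}Y^{\Ht}\preceq A^{-1}$, because $A^{1/2}Y(Y^{\Ht}AY)^{-1}Y^{\Ht}A^{1/2}$ is an orthogonal projector. With $(A,Y)=(W(t),Z)$, this gives $T_Z(t)\succeq T_I(t)$. With $(A,Y)=((\theta(t)-C)^{-1},\Gamma)$, it gives $\Gamma W(t)^{-1}\Gamma^{\Ht}\preceq\theta(t)-C$. Using \eqref{eq:TI}, we conclude that
\[
VT_Z(t)V^{\Ht}\succeq-\Gamma T(a)^{-1}\Gamma^{\Ht}-\Gamma W(t)^{-1}\Gamma^{\Ht}\succeq(B-C)-\bigl(\theta(t)-C\bigr).
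\]

(b) By \eqref{eq:key} at $t=b$, the map $V^{\Ht}$ is injective on $\cY$, and $T_Z(b)$ is positive definite on the image. Next, choose $t\in(a,b)$ with $\theta(t)=\eta_i(\cY)$. Then $B-\theta(t)$ is positive semidefinite on an $i$-dimensional subspace of $\cY$. By \eqref{eq:key}, $T_Z(t)$ is positive semidefinite on an $i$-dimensional subspace of $V^{\Ht}\cY$. Lemma~\ref{lem:count} gives $\rho_i\le t$.

(c) Let $\bm u=L(\lambda_i)u\in\ker(B-\beta_i)$. Then $\norm{\bm u}\le\norm{\Gamma u}/(\beta_i-\beta_0)$, and $V^{\Ht}\cG(E)$ contains $u+V^{\Ht}E\bm u$. The norm defined by $T'(a)$ is $\norm{\Gamma\,\cdot\,}$. The claim follows from $\Gamma V^{\Ht}=B-C$ and $\norm B,\norm C\le1/d$.
\end{proof}

\subsubsection{Global convergence of Algorithm~\ref{algo:main}}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asp:T} and~\ref{asp:Z} hold, and let $\varphi$ be a filter function with $\gamma<1$. Then Algorithm~\ref{algo:main} has the following properties.
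\begin{enumerate}
\item[(i)] There are a subspace $\cN\subset\C^n$ of dimension $n-m$ and an inner product on $\C^n$, both independent of $\cX^{(0)}$, such that the following holds. If $\cX^{(0)}\cap\cN=\{0\}$, then $\cX^{(k)}$ is admissible for every $k$ with
\[
\gamma^k\tan\angle(\cX^{(0)},\cN^\perp)<1,
\]
where the largest principal angle and the complement refer to this inner product. If $\cX^{(0)}\cap\cN\ne\{0\}$, no iterate is admissible.
\item[(ii)] If $\cX^{(k)}$ is admissible, then so is $\cX^{(k+1)}$. Moreover, $\lambda_i\le\rho_i^{(k)}<b$, and the quantity in \eqref{eq:Psi} satisfies
\[
\Psi^{(k+1)}\le\gamma^2\,\Psi^{(k)}.
\]
It bounds the errors in the eigenvalues and in every eigenvector $u$ belonging to $\lambda_i$:
\[
\sum_{l=1}^m\bigl(\rho_l^{(k)}-\lambda_l\bigr)\le\frac{b-a}4\,\Psi^{(k)},\qquad
\sin\angle_a(u,\cX^{(k+1)})\le\frac{2(b-a)(\lambda_i-a)}{d\,(b-\lambda_i)}\,\gamma_i\sqrt{\Psi^{(k)}} .
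\]
\item[(iii)] If $\cX^{(0)}\cap\cN=\{0\}$, then, as $k\to\infty$,
\[
\rho_i^{(k)}-\lambda_i=\order(\gamma_i^{2k})\qquad\text{and}\qquad\angle_a(u,\cX^{(k)})=\order(\gamma_i^k)
\]
for every $i$ and every eigenvector $u$ belonging to $\lambda_i$. The constants in $\order(\cdot)$ may depend on all the data, but not on $k$.
\end{enumerate}
\end{theorem}

The exceptional initial subspaces are the zeros of one determinant, just as for linear subspace iteration. A Gaussian start avoids them with probability one. By \eqref{eq:trap}, the theorem applies to the trapezoidal rule with any even number of nodes. Filter functions optimized for linear FEAST, such as those in \cite{GPTV2015}, keep their convergence factors. Part (iii) also reproduces the familiar benefit of a larger search space: if $(a,b)$ and $m$ are enlarged while $\gamma<1$ is maintained, the added eigenvalues no longer enter the factors $\gamma_i$ of the original ones.

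\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (ii). Let $\cY=\cG(E)$ be the subspace that Lemma~\ref{lem:lift} associates with $\cX^{(k)}$. By \eqref{eq:FB}, $\cX^{(k+1)}=V^{\Ht}f(B)\cY$. Lemmas~\ref{lem:contract}(a) and~\ref{lem:return}(b) show that this subspace is admissible, and we have
\begin{equation}
\label{eq:sandwich}
\theta(\rho_i^{(k)})\le\eta_i(\cY)\le\beta_i,\qquad\eta_i(f(B)\cY)\le\theta(\rho_i^{(k+1)}).
\end{equation}
In particular, $\rho_i^{(k)}\ge\lambda_i$. Since $\theta(t)-\beta_0=(b-t)/((t-a)(b-a))$, we can write
\[
1+\Psi^{(k)}=\prod_{i=1}^m\frac{\beta_i-\beta_0}{\theta(\rho_i^{(k)})-\beta_0}.
\]
Thus \eqref{eq:sandwich} and Lemma~\ref{lem:contract}(a) give
\[
\Psi^{(k+1)}\le\psi(f(B)\cY)\le\gamma^2\psi(\cY)\le\gamma^2\Psi^{(k)} .
\]
The $i$th factor in \eqref{eq:Psi} equals
\[
1+\frac{(b-a)(\rho_i^{(k)}-\lambda_i)}{(\lambda_i-a)(b-\rho_i^{(k)})}\ge1+\frac{4(\rho_i^{(k)}-\lambda_i)}{b-a},
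\]
which yields the eigenvalue bound. The eigenvector bound is Lemma~\ref{lem:return}(c) for $\widehat E$, together with $\norm{\widehat E_i}\le\gamma_i\norm{E_i}\le\gamma_i\sqrt{\Psi^{(k)}}$.

Next we prove (i). Write $H=T_Z(b)$ and $J=J(b)$. A step with fixed shift multiplies the subspace by
\[
F_b:=(b-a)F(b)P(b)=V^{\Ht}f(B)J=V^{\Ht}f(B)(B-\beta_0)^{-1}V\,H ,
\]
where we used \eqref{eq:FB} and \eqref{eq:J}. In particular, $HF_b=F_b^{\Ht}H$. From \eqref{eq:J} and \eqref{eq:key},
\[
J^{\Ht}(B-\beta_0)J=H+HMH\succeq H,\qquad F_b^{\Ht}HF_b\succeq J^{\Ht}f(B)^2(B-\beta_0)J .
\]
Let $\tau_-=\max_{\Sout}\abs\varphi$ and $\tau_+=\min_i\abs{\varphi(\lambda_i)}$, so that $\gamma=\tau_-/\tau_+$. For $\tau\in(\tau_-,\tau_+)$, the functions $f(s)^2-\tau^2$ and $s-\beta_0$ have the same nonzero sign on $\spec(B)$. Therefore
\[
H_\tau:=H(F_b^2-\tau^2)=F_b^{\Ht}HF_b-\tau^2H\succeq J^{\Ht}\bigl(f(B)^2-\tau^2\bigr)(B-\beta_0)J\succ0 .
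\]
Fix one such $\tau$. As $H_\tau F_b$ is Hermitian, $F_b$ has an $H_\tau$-orthogonal basis of eigenvectors $v_1,\dotsc,v_n$, with real eigenvalues $\mu_1,\dotsc,\mu_n$. The relation
\[
v_i^{\Ht}H_\tau v_l=(\mu_l^2-\tau^2)\,v_i^{\Ht}Hv_l
\]
shows that $\mu_l^2\ne\tau^2$, that the basis is also $H$-orthogonal, and that it can be scaled so that $v_l^{\Ht}Hv_l=\pm1$. By Lemma~\ref{lem:count}, exactly $m$ signs are positive, say the first $m$. We have $(\mu_l^2-\tau^2)v_l^{\Ht}Hv_l>0$ for \emph{every} $\tau\in(\tau_-,\tau_+)$. Hence $\abs{\mu_l}\ge\tau_+$ for $l\le m$, and $\abs{\mu_l}\le\tau_-$ for $l>m$.

Let $\cN=\Span\{v_{m+1},\dotsc,v_n\}$, and take the inner product in which $v_1,\dotsc,v_n$ are orthonormal. An $m$-dimensional subspace that meets $\cN$ trivially is the graph of a map $\cN^\perp\to\cN$, whose norm is the tangent in (i). The subspace is admissible exactly when this norm is less than one. Each step with fixed shift multiplies the norm by at most $\gamma$, and admissibility persists by (ii). This proves the first claim. If $\cX^{(0)}$ meets $\cN$ nontrivially, its projection onto $\cN^\perp$ has dimension less than $m$. Multiplication by $F_b$ preserves this property, and no admissible subspace has it.

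Finally, we prove (iii). By (i) and (ii), $\Psi^{(k)}$ is defined for large $k$ and is summable. For large $k$, \eqref{eq:sandwich} and Lemma~\ref{lem:contract}(b) give
\[
0\le\beta_i-\theta(\rho_i^{(k+1)})\le\gamma_i^2\bigl(1+c_0\Psi^{(k)}\bigr)\bigl(\beta_i-\theta(\rho_i^{(k)})\bigr).
\]
The product of the factors $1+c_0\Psi^{(k)}$ converges, so $\rho_i^{(k)}-\lambda_i=\order(\gamma_i^{2k})$. The second bound in Lemma~\ref{lem:contract}(b) now gives $\norm{E_i}=\order(\gamma_i^k)$ at step $k$. Then $\norm{\widehat E_i}=\order(\gamma_i^{k+1})$, and Lemma~\ref{lem:return}(c) completes the proof.
\end{proof}

\subsection{Convergence with the standard Rayleigh--Ritz procedure}
\label{sec:standard}

When $T(a)\prec0$, Theorem~\ref{thm:main} applies to the standard extraction. Its rate is expressed through $\varphi(t)=(t-a)r(t)$, where $r$ is the quadrature rule actually used in \eqref{eq:filter}. At the lower end of the spectrum, the factor $t-a$ can be removed.

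\begin{corollary}
\label{cor:lowest}
In addition to Assumption~\ref{asp:T}, let $T(\cdot)$ be holomorphic on $(-\infty,a]$ with $T(a)\prec0$. Let $r$ in \eqref{eq:filter} have only nonreal nodes, and suppose that
\[
\gamma_r:=\frac{\max_{t\in\Sout}\abs{r(t)}}{\min_i\abs{r(\lambda_i)}}<1 .
\]
Then NLFEAST with the standard extraction, using the shift $b$ until there are $m$ Ritz values in $(a,b)$, converges for every $m$-dimensional $\cX^{(0)}$ that meets a certain $(n-m)$-dimensional subspace trivially. Once these Ritz values exist,
\[
\prod_{i=1}^m\frac{b-\lambda_i}{b-\rho_i^{(k+1)}}-1\le\gamma_r^2\Bigl(\prod_{i=1}^m\frac{b-\lambda_i}{b-\rho_i^{(k)}}-1\Bigr).
\]
\end{corollary}

\begin{proof}
A Herglotz function is nondecreasing on any real interval on which it is holomorphic. Hence $T(a')\prec0$ for all $a'\le a$, and both assumptions hold on $[a',b]$ with $Z$ empty. Neither the iterates nor $\Sout$ depend on $a'$. The filter function for $[a',b]$ is $(t-a')r(t)$. Since $tr(t)$ is bounded, $(t-a')r(t)/\abs{a'}$ tends to $r(t)$ uniformly on $\Rbar$ as $a'\to-\infty$. So the corresponding $\gamma$ tends to $\gamma_r$. Apply Theorem~\ref{thm:main} for $a'$ sufficiently negative, and let $a'\to-\infty$ in \eqref{eq:Psi}.
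\end{proof}

For interior eigenvalues, $T(a)$ is indefinite and the standard extraction can diverge even if $\gamma$ is small; see Section~\ref{sec:fail}. Nevertheless, its convergence factor admits a bound that is free of condition numbers. Define
\[
c:=\max_{1\le i\le m}\max_{t\in\Sout}\frac{(b-a)(t-\lambda_i)}{(b-\lambda_i)(t-a)},\qquad\kappa:=(1+c)\,\gamma .
\]
The \emph{error} of $m$ pairs $(\rho_i,x_i)\in(a,b]\times\C^n$ is $\epsilon:=\norm E_{\mathsf F}$ if their lifts span a graph $\cG(E)$, and $\epsilon:=\infty$ otherwise. Thus $\epsilon^2$ is the sum of the squared tangents of the principal angles between the span of the lifts and $\cH_+$.

\begin{theorem}
\label{thm:standard}
Under Assumption~\ref{asp:T}, let $m$ pairs $(\rho_i,x_i)$ have a finite error $\epsilon$ with $\kappa\epsilon<1$. Then $\Span\{F(\rho_i)x_i\colon1\le i\le m\}$ has dimension $m$, and the standard Rayleigh--Ritz procedure extracts from it exactly $m$ pairs $(\widehat\rho_i,\widehat x_i)$ with $\widehat\rho_i\in(a,b)$. Their error satisfies
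\[
\widehat\epsilon\le\frac{\kappa\epsilon}{\sqrt{1-\kappa^2\epsilon^2}} ,
\]
and $\widehat\rho_i-\lambda_i=\order(\epsilon)$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
The fraction in the definition of $c$ equals $(\beta_i-\theta(t))/(\beta_i-\beta_0)$. Therefore
\begin{equation}
\label{eq:c}
\norm{\Delta_-}\le\norm{\beta_i-B_-}\le c\,(\beta_i-\beta_0)\qquad\text{for all }i .
\end{equation}
Let $\bm u_1,\dotsc,\bm u_m$ be orthonormal eigenvectors of $B_+$, and put $\bm e_i=\widehat E\bm u_i$. By \eqref{eq:Ehat}, $\sum_i\norm{\bm e_i}^2\le\gamma^2\epsilon^2$. Let $Y$ have the columns $\bm u_i+\bm e_i$. By \eqref{eq:FB}, the columns of $X=V^{\Ht}Y$ span the new subspace.

By \eqref{eq:c}, $\norm{\Delta_-^{1/2}\widehat E\Delta_+^{-1/2}}_{\mathsf F}^2\le c\gamma^2\epsilon^2<1$. Hence $Y^{\Ht}(B-\beta_0)Y\succ0$ by \eqref{eq:R}. Using \eqref{eq:key} with $Z$ empty, and $C\preceq\beta_0$, we get
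\[
X^{\Ht}T(b)X\succ0,\qquad X^{\Ht}T(a)X=-Y^{\Ht}(B-C)Y\prec0 .
\]
Thus $X$ has rank $m$, and the increasing function $X^{\Ht}T(\cdot)X$ has exactly $m$ eigenvalues in $(a,b)$.

This compressed function has the representation \eqref{eq:real} with $\Gamma$ replaced by $\Gamma X=(B-C)Y$. Its linearization is therefore
\[
B_X=C+(B-C)Y\bigl(Y^{\Ht}(B-C)Y\bigr)^{-1}Y^{\Ht}(B-C),\qquad\text{which satisfies}\qquad B_XY=BY .
\]
As $B_X-C$ has finite rank, the spectrum of $B_X$ in $[\beta_0,\infty)$ consists of isolated eigenvalues. The description of the eigenspaces in Lemma~\ref{lem:lin}(b) did not use cyclicity. It shows that the spectral subspace $\widehat\cY$ of $B_X$ for $(\beta_0,\infty)$ has dimension $m$ and is spanned by the lifts $L(\widehat\rho_i)\widehat x_i$.

Let $\Pi$ be the orthogonal projector onto $\widehat\cY^\perp$. From $(B_X-\beta_i)(\bm u_i+\bm e_i)=(B_--\beta_i)\bm e_i$ and \eqref{eq:c},
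\[
\norm{\Pi(\bm u_i+\bm e_i)}\le\frac{\norm{(B_--\beta_i)\bm e_i}}{\beta_i-\beta_0}\le c\,\norm{\bm e_i}.
\]
Hence $\sum_i\norm{\Pi\bm u_i}^2\le\kappa^2\epsilon^2$. The left-hand side is the sum of the squared sines of the principal angles between $\cH_+$ and $\widehat\cY$. This gives the bound on $\widehat\epsilon$.

For small $\epsilon$, the columns of $(I-\Pi)Y$ form a basis of $\widehat\cY$ that is orthonormal up to $\order(\epsilon)$. In this basis, $B_X$ has the matrix $\diag(\beta_1,\dotsc,\beta_m)+\order(\epsilon)$. Its eigenvalues are the numbers $\theta(\widehat\rho_i)$, so Gershgorin's theorem gives the last claim.
\end{proof}

Theorem~\ref{thm:standard} needs neither simple eigenvalues nor a hypothesis on the extraction. For a sufficiently good filter, the fixed-shift phase reaches its region of convergence.

\begin{corollary}
\label{cor:fixed}
Under Assumption~\ref{asp:T}, suppose that
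\[
\kappa^2(1+\epsilon_*^2)<1,\qquad\text{where}\qquad
\epsilon_*^2:=\Bigl(\max_{t\in\Sout}\frac{t-a}{t-b}\Bigr)\sum_{i=1}^m\frac{b-\lambda_i}{\lambda_i-a}.
\]
Run Algorithm~\ref{algo:main} with $Z=I$ until the subspace is admissible, and let $y_1,\dotsc,y_m$ be a basis of that subspace. Then run NLFEAST with the standard extraction, starting from the pairs $(b,P(b)y_i)$.

For every $\cX^{(0)}$ with $\cX^{(0)}\cap\cN=\{0\}$, the first stage ends. After $k$ steps of the second stage, the error is at most $q^k\epsilon_*$, where $q=\kappa/\sqrt{1-\kappa^2\epsilon_*^2}<1$. Apart from the compressed problems, the method solves linear systems only with the matrices $T(\xi_j)$ and $T(b)-T(a)$.
\end{corollary}

\begin{proof}
Since $\gamma\le\kappa<1$, the first stage ends by Theorem~\ref{thm:main}(i). The lifts of the starting pairs are $J(b)y_i$. They span a positive subspace $\cG(E)$, because $J(b)^{\Ht}(B-\beta_0)J(b)\succeq T_I(b)$. By \eqref{eq:R},
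\[
\norm E_{\mathsf F}^2=\norm{\Delta_-^{-1/2}R\Delta_+^{1/2}}_{\mathsf F}^2\le\norm{\Delta_-^{-1}}\trace(\Delta_+)\le\epsilon_*^2 .
\]
The bound now follows from Theorem~\ref{thm:standard} by induction.
\end{proof}

The hypothesis of Corollary~\ref{cor:fixed} involves only $a$, $b$, the spectrum, and the filter function. For \eqref{eq:trap}, it holds for all sufficiently large $p$, with a threshold that is independent of $n$ and of the conditioning of $T(\cdot)$.

\subsection{Problems with a Rayleigh functional}
\label{sec:rayleigh}

The min-max theory of Hermitian NEPs \cite{VW1982} is commonly based on the condition
\begin{equation}
\label{eq:rayleigh}
x\ne0,\quad t\in[a,b],\quad x^{\Ht}T(t)x=0\quad\Longrightarrow\quad x^{\Ht}T'(t)x>0 .
\end{equation}
In operator theory, this is known as the Virozub--Matsaev condition, and it is known to allow a local self-adjoint linearization \cite{LMM2006}. The following elementary reduction makes our results available for all analytic problems in this class.

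\begin{proposition}
\label{prop:rayleigh}
Let $T(\cdot)$ be holomorphic near $[a,b]$ and Hermitian on $[a,b]$. Suppose that \eqref{eq:rayleigh} holds and that $T(a)$ and $T(b)$ are invertible. Then there are a real polynomial $q$ and numbers $a'<a$, $b'>b$, and $\alpha\in(0,1/2]$ such that
\[
\widetilde T(\zeta):=e^{q(g(\zeta))}\,T(g(\zeta)),\qquad g(\zeta):=\frac{a'+b'\zeta^\alpha}{1+\zeta^\alpha},
\]
satisfies Assumption~\ref{asp:T} on the interval $g^{-1}([a,b])\subset(0,\infty)$.
\end{proposition}

\begin{proof}
Finsler's lemma \cite{Finsler1937} states that, if a quadratic form is positive at all nontrivial zeros of a second one, then adding a suitable multiple of the second makes it positive definite. Thus, for each $t\in[a,b]$, there is $s\in\R$ with $T'(t)+sT(t)\succ0$. This condition is open in $(t,s)$ and convex in $s$. A partition of unity gives a continuous choice $s(t)$, and by the Weierstrass theorem we may take $s=q'$ for a real polynomial $q$.

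The function $S=e^qT$ then satisfies $S'\succ0$ on $[a,b]$. Hence $\re S'\succ0$ on a complex neighborhood of $[a,b]$. With the principal branch of $\zeta^\alpha$, the function $g$ maps $\C\setminus(-\infty,0]$ conformally onto a convex lens with vertices $a'$ and $b'$. It commutes with conjugation and preserves the sign of the imaginary part. For $\alpha$ small and $a',b'$ close to $a,b$, the lens lies in the neighborhood above. At a point $t+\mi y$ of the lens with $y>0$,
\[
\im S(t+\mi y)=\int_0^y\re S'(t+\mi\eta)\md\eta\succ0 .
\]
So $\widetilde T=S\circ g$ has the required properties.
\end{proof}

The eigenpairs of $\widetilde T(\cdot)$ in the new interval are $(g^{-1}(\lambda),u)$. Algorithm~\ref{algo:main} with $Z=I$, applied to $\widetilde T(\cdot)$ with a filter function of the form \eqref{eq:trap} for the new interval, therefore computes all eigenpairs of $T(\cdot)$ in $(a,b)$ from almost every start, for every $p\ge1$. The transformation has to be known, however. It depends on $T(\cdot)$, and so does the resulting factor $\gamma$.

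\section{Examples}
\label{sec:examples}

\subsection{Problems of Herglotz type}

Many problems need no change of variable. The function \eqref{eq:rational} satisfies Assumption~\ref{asp:T} on every compact interval that avoids the poles and whose endpoints are not eigenvalues. This includes, after a change of sign, the problem \texttt{loaded\_string} from \cite{BHM2013}. One may also add terms $-\sqrt{\sigma-\xi}\,C_0$ with $C_0\succeq0$ and $\sigma>b$.

A hyperbolic quadratic $Q(\xi)=\xi^2A_2+\xi A_1+A_0$ has $A_2\succ0$ and $Q(\sigma)\prec0$ for some real $\sigma$. Then
\[
\frac{Q(\xi)}{\xi-\sigma}=(\xi-\sigma)A_2+Q'(\sigma)+\frac{-Q(\sigma)}{\sigma-\xi}
\]
is of the form \eqref{eq:rational}.

\subsection{Sharpness of the rate}

Let $T(\xi)=\xi I-A$ and $Z=I$. Then $P(\rho)=(A-aI)/(\rho-a)$ and $F(\rho)=r(A)$. Hence $\cX^{(k+1)}=\varphi(A)\cX^{(k)}$, and Algorithm~\ref{algo:main} generates exactly the subspaces of linear FEAST. For $A=\diag(\lambda,\mu)$ with $\lambda\in(a,b)$ and $\mu\notin[a,b]$, one step maps $\Span\{(1,z)\}$ to $\Span\{(1,z\varphi(\mu)/\varphi(\lambda))\}$. As $z\to0$, the quantity $\Psi$ is asymptotic to a positive multiple of $\abs z^2$. So the factors $\gamma^2$ and $\gamma_i$ in Theorem~\ref{thm:main} cannot be reduced.

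\subsection{Failure of the standard extraction for an interior eigenvalue}
\label{sec:fail}

Take $[a,b]=[-1,1]$, the trapezoidal rule $r(t)=1/(1+t^{2p})$ with any fixed $p\ge1$, and
\[
T(\xi)=\diag\Bigl(\xi-\frac12,\;\frac{\sigma+\xi}{\sigma-\xi}\Bigr),\qquad\sigma>1 .
\]
Assumption~\ref{asp:T} holds with $m=1$, $\lambda_1=1/2$, and $\Sout=\{-\sigma\}$. The matrix $T(a)$ is indefinite. Since $r(\sigma)<r(1/2)$, linear FEAST converges for a matrix with this spectrum. A direct calculation gives
\[
F(\rho)=\diag\Bigl(r(1/2),\;\frac{2\sigma\,r(\sigma)}{\sigma-\rho}\Bigr).
\]
The standard Ritz value of $\Span\{(1,z)\}$ is $1/2+\order(\abs z^2)$. Near the eigenvector, one step of standard NLFEAST therefore multiplies $z$ by a factor close to
\[
\frac{2\sigma\,r(\sigma)}{(\sigma-1/2)\,r(1/2)},\qquad\text{which tends to}\quad\frac2{r(1/2)}>2\quad\text{as }\sigma\downarrow1 .
\]
For $\sigma$ close to one, the eigenvector is repelling. No sequence of iterates converges to it without hitting it exactly. The factor $\kappa$ of Theorem~\ref{thm:standard} has the same limit $2/r(1/2)$, so that bound is asymptotically attained.

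With the same nodes and weights, the harmonic extraction converges from almost every start. Its factor is $\gamma=2(\sigma-1)r(\sigma)/(3r(1/2))$, which tends to zero as $\sigma\downarrow1$. Thus Assumption~\ref{asp:Z} cannot be dropped from Theorem~\ref{thm:main}.

\section{Concluding remarks}

For nonlinear eigenvalue problems of Herglotz type, the NLFEAST filter combined with a harmonic extraction and a fixed-shift start has the convergence theory of linear FEAST. Any filter function that separates the wanted eigenvalues from the rest of the spectrum gives convergence from almost every initial subspace, and the convergence factors are determined by its values on the spectrum. Theorem~\ref{thm:necessary} shows that monotonicity on the real interval alone does not give this rate.

Two questions are left open. The first is how accurately the positive definite systems in Remark~\ref{rem:cost} must be solved to retain the factor $\gamma^2$ up to a small loss. The second is whether damped problems, for which $\im T(\xi)$ is still positive in the upper half-plane but $T(\cdot)$ is not Hermitian on the real axis, admit a global theory.

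\end{document}
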